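# Identifiability of random probability measures based on tilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized tilted completely random measure (Lau (*Bernoulli* **19** (2013) 2590–2626)) is specified by a Lévy intensity and a tilting function of the total mass. This article asks how much of that pair is determined by the resulting prior. For polynomial tilts and arbitrary intensities, the exponent is determined and the intensity is determined up to scale, except for the Dirichlet process. For positive, polynomially bounded tilts and nonincreasing Lévy densities, homogeneous or not, we prove under a moment condition that the intensity is always determined up to scaling and exponential tilting. The tilt is also determined unless the small jumps are asymptotically invariant under a dilation. When the Lévy density departs from a gamma density at relative order $s^\beta$ and the total masses have exponential moments, the tilt is determined for $\beta\le2$, and this fails for every $\beta>2$. Under our conditions, this proves a stronger form of one half of a uniqueness statement in Pitman (In *Science and Statistics* (2003) 1–34 IMS), and disproves the other half.

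## 1. Introduction

Dividing a completely random measure (CRM) by its total mass has been a standard source of random probability measures since Kingman [6] and Regazzini *et al.* [12]. James *et al.* [5] show that the Dirichlet process is the only conjugate prior of this kind in the homogeneous case. James [4] and Lau [8] recover conjugacy in a larger class, obtained by reweighting the law of the CRM by a function $h$ of its total mass before normalizing. Its homogeneous members are the mixed Poisson–Kingman models of Pitman [10].

A prior in this class has two infinite-dimensional parameters, the intensity $\nu$ and the tilt $h$. Some redundancy is evident. Scaling is lost in the normalization, an exponential factor can be moved from $h$ to $\nu$ (Lau [8], Remark 3.1), and a polynomially tilted gamma process still normalizes to a Dirichlet process (Lau [8], Section 4.1). We ask whether there is any other redundancy. In particular, can a change of tilt imitate a change of intensity? The difficulty is that $h$ acts on exactly the variable that normalization discards.

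We show that, under mild conditions, a change of tilt cannot imitate any further change of intensity. The tilt itself behaves differently. There are CRMs other than the gamma process for which a nonconstant tilt has no effect on the prior. This is governed by a moment problem with a sharp critical exponent, and the extended gamma and generalized Dirichlet processes lie exactly at that exponent.

Section 2 sets up the class and its symmetries. Section 3 states the results, and Section 4 applies them to two families of intensities. Section 5 lists what remains open. All proofs are in the Appendix.

The closest earlier results are as follows. Without tilting, a homogeneous intensity is determined up to scale (Pitman and Yor [11], Lemma 7.5; see Pitman [10], Section 4.1). Catalano and Lavenant [2] study identifiability under normalization for CRMs that may be non-homogeneous or have a random intensity. For one tilted and one untilted homogeneous model, a uniqueness statement appears without proof in Pitman [10], Section 4.2, and is taken up by Cerquetti [3]; see Remark 3.2. Our proofs use the Palm calculus of Perman *et al.* [9] and James [4], and the gamma augmentation of James [4]. The counterexample adapts a classical integral of Stieltjes [14].

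## 2. Construction of the class and its symmetries

Let $\mathbb X$ be a Polish space and $\mathbb R^+=(0,\infty)$. An *intensity* is a measure $\nu$ of infinite total mass on $\mathbb X\times\mathbb R^+$ such that $\int\min(s,1)\,\nu(dx,ds)<\infty$ and $\nu(\{x\}\times\mathbb R^+)=0$ for all $x$. Write $\bar\nu(s)=\nu(\mathbb X\times(s,\infty))$. For the points $(x_i,s_i)$ of a Poisson process with intensity $\nu$, put
$$\mu=\sum_i s_i\delta_{x_i},\qquad T=\sum_i s_i,\qquad J=\max_i s_i,\qquad G=\mu/T .$$

A *tilt* is a Borel function $h:\mathbb R^+\to\mathbb R^+$ with $E[h(T)]<\infty$. The tilted CRM has density $h(T)/E[h(T)]$ with respect to the law of $\mu$. We write $\mathcal N(\nu,h)$ for the law of $G$ under this change of measure. Let $\nu^c$ be the intensity of $\mu/c$, that is, the image of $\nu$ under $(x,s)\mapsto(x,s/c)$. We call it a *dilation* of $\nu$.

**Definition 2.1.** The pairs $(\nu_1,h_1)$ and $(\nu_2,h_2)$ are *equivalent* if, for some $c>0$ and $\gamma\in\mathbb R$,
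$$\nu_2=e^{-\gamma s}\nu_1^c\qquad\text{and}\qquad h_2(t)\propto e^{\gamma t}h_1(ct)\quad\text{for a.e. }t .$$

Equivalent pairs give the same tilted CRM up to scale, and hence the same prior.

**Definition 2.2.** The pair $(\nu,h)$ is *admissible* if it satisfies the following two conditions.

(A) $\nu(dx,ds)=\eta(dx)\rho_x(s)\,ds$, where $\eta$ is a probability measure and each $\rho_x$ is nonincreasing.

(B) For some $p,q\ge0$ and $C,\epsilon>0$, we have $h(t)\le C(t^{-q}+t^p)$ and $E[J^{-q(1+\epsilon)}+T^{p+\epsilon}]<\infty$.

No smoothness is required of $h$. Every bounded tilt satisfies (B) as soon as $T$ has a finite moment of some positive order.

Under (A), put $\rho_B=\int_B\rho_x\,\eta(dx)$, $\rho=\rho_{\mathbb X}$ and $\rho_B^c(s)=c\rho_B(cs)$. The variable $T$ has a density, because its Lévy measure is infinite and absolutely continuous (Sato [13], Theorem 27.7). This density is positive almost everywhere. Indeed, for small $\delta$ the sum of the jumps above $\delta$ has a positive density on $(\delta,\infty)$, and the sum of the other jumps tends to zero with $\delta$.

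**Definition 2.3.** An intensity satisfying (A) is *asymptotically periodic*, with period $\lambda>1$, if $s\rho(s)$ is bounded and, for every Borel set $B$, $\rho_B^{\lambda c}-\rho_B^c\to0$ in $L^2_{\rm loc}(\mathbb R^+)$ as $c\to0$.

The gamma intensity is asymptotically periodic with every period. A stable intensity is not asymptotically periodic.

## 3. Identifiability of the normalized random measure derived from a tilted law

### 3.1. Polynomial and exponential tilts

We begin with the tilts $e^{-\gamma t}t^{-q}$, for which Lau [8] develops the posterior analysis. The exponential factor can be absorbed into $\nu$, so we take $\gamma=0$. Admissibility is not needed here.

**Theorem 3.1.** *Let $\nu_1,\nu_2$ be intensities with total masses $T_1,T_2$, and let $q_1,q_2\in\mathbb R$ satisfy $E[T_j^{-q_j}]<\infty$. Then $\mathcal N(\nu_1,t^{-q_1})=\mathcal N(\nu_2,t^{-q_2})$ if and only if one of the following holds:*

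1. *$q_1=q_2$ and $\nu_2$ is a dilation of $\nu_1$;*
2. *$\nu_j(dx,ds)=H(dx)\,s^{-1}e^{-b_js}\,ds$ for $j=1,2$, with the same finite measure $H$ and with $b_1,b_2>0$.*

**Proof.** See Appendix A.1. □

Thus a prior with $q\ne0$ is never a normalized CRM, for any intensity, unless it is a Dirichlet process.

### 3.2. General tilts and recovery of the intensity

The next theorem is the main result.

**Theorem 3.2.** *Let $(\nu_1,h_1)$ and $(\nu_2,h_2)$ be admissible, and suppose that $\mathcal N(\nu_1,h_1)=\mathcal N(\nu_2,h_2)$. Then*
$$\nu_2=e^{-\gamma s}\nu_1^c\qquad\text{for some }c>0\text{ and }\gamma\in\mathbb R .$$

**Proof.** See Appendix A.2. □

The proof has two parts. If the intensity is not asymptotically periodic, functionals of the small atoms of $G$ recover the joint law of $(G,J)$ up to scale. Otherwise we use signed statistics of groups of atoms with a prescribed sum. Their conditional expectations given the scale are nonnegative in both models, and reweighting by them confines the scale to a window of bounded logarithmic length. The two intensities can then be compared directly.

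### 3.3. Recovery of the tilt and the critical exponent

**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, the two pairs are equivalent in each of the following cases.*

1. *The intensity $\nu_1$ is not asymptotically periodic. This holds in particular if $s\rho_1(s)$ is unbounded.*
2. *We have $E[e^{\epsilon T_j}]<\infty$ for $j=1,2$ and some $\epsilon>0$, and*
$$s\rho_1(s)=\theta e^{-bs}\{1+as^\beta+o(s^\beta)\},\qquad s\to0, \tag{3.1}$$
*where $\theta>0$, $b\in\mathbb R$, $a\neq0$, $0<\beta\le2$ and $\beta\ne1$.*

**Proof.** See Appendix A.3. □

The value $\beta=1$ is excluded because a linear term can be absorbed into $b$. The bound $\beta\le2$ is sharp.

**Proposition 3.1.** *Let $\beta>2$, $\theta>0$, $0<a\le\beta^{-\beta}$ and $0<\epsilon<1$, and let $\eta$ be a non-atomic probability measure. Put*
$$\nu(dx,ds)=\eta(dx)\,\theta s^{-1}e^{-s}(1+as^\beta)\,ds,\qquad h(t)=1+\epsilon e^{-t}\sin\Big(2t\tan\frac\pi\beta-\frac{\pi\theta}\beta\Big).$$
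*Then $(\nu,1)$ and $(\nu,h)$ are admissible and not equivalent, but $\mathcal N(\nu,h)=\mathcal N(\nu,1)$.*

**Proof.** See Appendix A.4. □

**Remark 3.1.** For a stable intensity, $T$ is a function of $G$ (Pitman [10], Section 6.1). Statement 1 of Theorem 3.3 also covers intensities for which this is false. For example, take $\nu$ homogeneous, with $\rho$ positive and $s\rho(s)=\sqrt{\log(1/s)}$ near zero. The dilations of $\nu$ are at finite Hellinger distance from each other, so $\mu$ and $2\mu$ have equivalent laws. Hence a realization of $G$ does not determine $T$, although the law of $G$ determines the tilt.

**Remark 3.2.** In our notation, Pitman [10], Section 4.2, states for homogeneous models that $\mathcal N(\nu',1)=\mathcal N(\nu,h)$ forces both $\nu'=e^{-\gamma s}\nu$ and $h(t)\propto e^{-\gamma t}$. By Sections 4.1 and 5.1 of that paper, this is to be read up to scale and apart from the gamma process. The argument offered by Cerquetti [3], Proposition 2, starts from the premise that equal mixtures have equal mixing laws and equal conditional laws given $T$, which is the point at issue here.

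For admissible pairs, Theorem 3.2 proves the first conclusion, even when both models are tilted and non-homogeneous. Proposition 3.1 shows that the second conclusion is false, and Theorem 3.3 gives conditions under which it holds.

## 4. The generalized gamma process and the generalized Dirichlet process

### 4.1. Generalized gamma process

Let $\rho_x(s)=\theta s^{-1-\alpha}e^{-b(x)s}/\Gamma(1-\alpha)$ with $b(x)\geq0$. If $0<\alpha<1$, then $s\rho(s)\to\infty$ as $s\to0$, and every tilt with $h(t)\le C(1+t^{-q})$ is admissible. By statement 1 of Theorem 3.3, each such prior has only one admissible representation up to equivalence. This includes the two-parameter Poisson–Dirichlet process.

The case $\alpha=0$ is the extended gamma process. Suppose that $b$ is bounded away from zero and infinity, with mean $\bar b$ and variance $v>0$ under $\eta$. Then
$$s\rho(s)=\theta e^{-\bar bs}\{1+vs^2/2+O(s^3)\}.$$
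So (3.1) holds with the critical exponent $\beta=2$. Among tilts bounded by $C(t^{-q}+t^p)$ with $q<\theta$, the prior therefore determines $h$ up to a constant factor. When $v=0$, the prior does not depend on $h$ at all.

### 4.2. Generalized Dirichlet process

Let $\rho_x(s)=\theta(1-e^{-\sigma s})/\{s(e^s-1)\}$ with $\sigma>0$. This density is decreasing, and
$$s\rho(s)=\sigma\theta e^{-(\sigma+1)s/2}\{1+(\sigma^2-1)s^2/24+O(s^4)\}.$$
Apart from the Dirichlet case $\sigma=1$, the exponent is again $\beta=2$. The same conclusion holds, now for $q<\sigma\theta$.

## 5. Conclusion and further research

For admissible pairs, the prior determines the intensity up to the two evident symmetries. Further redundancy affects only the tilt. It occurs only for asymptotically periodic intensities, and it is not confined to the gamma process.

Positivity of $h$ cannot simply be dropped: if $h$ vanishes above $t_0$, the intensity above $t_0$ is invisible. We do not know whether (A) and (B) can be removed from Theorem 3.2. We have also not classified all the asymptotically periodic intensities for which the tilt is undetermined.

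## Appendix

Throughout, tilts are normalized so that $E[h(T)]=1$. The symbol $E_j$ denotes expectation under the $j$th tilted law, while $E$ refers to untilted laws.

### A.1. Proof of Theorem 3.1

Condition 1 is sufficient by scaling. Condition 2 is sufficient because the total mass of a gamma process is independent of its normalization.

For necessity, assume $q_1\ge q_2$. Colour the atoms red or blue by independent fair coins, and let $V$ be the red mass. Let $\xi$ be the process of blue points $(x_i,s_i/V)$, and let $|\xi|$ be the sum of their sizes. Since $\xi$ is a function of $G$ and the colours, it has the same law in both models. As $T=V(1+|\xi|)$, this law is proportional to
$$(1+|\xi|)^{-q_j}\int c^{-q_j}\,\mathrm{Poi}(\tfrac12\nu_j^c)(d\xi)\,\mathbb P(V_j\in dc),$$
where $\mathrm{Poi}$ denotes the law of a Poisson process.

Multiply by the bounded function $(1+|\xi|)^{q_2}e^{-|\xi|}$. For $j=2$ we obtain a mixture of the laws $\mathrm{Poi}(\frac12e^{-s}\nu_2^c)$, with a mixing measure of finite mass. If $q_1=q_2$, the same holds for $j=1$ with $\nu_1$ in place of $\nu_2$. The law of a Cox process determines the law of its directing measure (Last and Penrose [7], Chapter 13). Hence $\nu_1^c=\nu_2^{c'}$ for some $c,c'$, which is condition 1.

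Now let $q_1>q_2$. We have
$$(1+|\xi|)^{q_2-q_1}\propto\int_0^\infty u^{q_1-q_2-1}e^{-u(1+|\xi|)}\,du .$$
So for $j=1$ we obtain a mixture of the laws $\mathrm{Poi}(\frac12e^{-(1+u)s}\nu_1^c)$, with mixing measure equivalent to $\mathbb P(V_1\in dc)\,du$. Consequently there is a $c$ such that $e^{-us}\nu_1^c$ is a dilation of $\nu_2$ for almost every $u$. Fix one such value $u_0$ and put $\nu_*=e^{-u_0s}\nu_1^c$.

For almost every $v>0$ there is then a $\lambda$ with $e^{-vs}\nu_*=\nu_*^\lambda$, and comparison of tails gives $\lambda>1$. With $b=v/(\lambda-1)$, the measure $e^{bs}\nu_*$ is invariant under dilation by $\lambda$. It gives the same finite positive mass to all the sets $\mathbb X\times(\lambda^n,\lambda^{n+1}]$. Therefore
$$b=\sup\Big\{a:\int_{s>1}e^{as}\,d\nu_*<\infty\Big\},$$
which does not depend on $v$.

Thus $e^{bs}\nu_*$ is invariant under dilation by $1+v/b$ for almost every $v$, and hence under all dilations. It follows that $e^{bs}\nu_*=H(dx)\,ds/s$. Condition 2 follows, with $b_j>0$ because $\bar\nu_j(1)<\infty$. □

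### A.2. Proof of Theorem 3.2

#### The small jumps

For $f:\mathbb X\times(0,1)\to[0,\frac12]$, let $W_f=\prod_i\{1-f(x_i,s_i/J)\}$, the product being over all atoms except the largest. Note that $W_f$ is a function of $G$.

**Lemma A.1.** *For each admissible $(\nu,h)$ there is $\kappa_0>0$ with the following property. Let $f_n$ be functions as above such that $\Lambda_n(c)=\int_{s<1}f_n\,d\nu^c<\infty$ and $\int_{s<1}sf_n\,d\nu^c\to0$ for every $c$. Suppose that, for some constants $b_n$,*
$$e^{b_n-\Lambda_n(c)}\to w(c)\ \text{ for a.e. }c,\qquad e^{b_n-\Lambda_n(c)}\le C\{(1+c)e^{\bar\nu(c)}\}^{\kappa_0}.$$
*Then $e^{b_n}E[h(T)\psi(G)W_{f_n}]\to E[h(T)\psi(G)w(J)]$ for every bounded continuous $\psi$.*

**Proof.** Given the largest atom, of size $c$, the other atoms form a Poisson process with intensity $\nu$ restricted to $s<c$. Give them independent uniform marks $U_i$, and delete those with $U_i<f_n(x_i,s_i/c)$. Let $T_n$ and $G_n$ be the total mass and the normalization of the measure that remains. By the Poisson change of measure formula,
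$$E[h(T)\psi(G)W_{f_n}]=E[e^{-\Lambda_n(J)}h(T_n)\psi(G_n)].$$
The conditional mean of $T-T_n$ given $J$ tends to zero. So $T_n\to T$ and $G_n\to G$ in probability.

Both $T_n$ and $T$ contain the sum of the jumps with $U_i>\frac12$. Given $J$, this sum has a density and is independent of the other terms. Continuity of translation in $L^1_{\rm loc}$, applied to $\arctan h$, now gives $h(T_n)\to h(T)$ in probability.

Finally, $h(T_n)\le C(J^{-q}+T^p)$, and $\bar\nu(J)$ is standard exponential. By (B) and Hölder's inequality, $(J^{-q}+T^p)\{(1+J)e^{\bar\nu(J)}\}^{\kappa_0}$ is integrable for small $\kappa_0$. Since $J$ has a density, dominated convergence applies. □

**Lemma A.2.** *Under the hypotheses of Theorem 3.2, either the pairs are equivalent, or $\nu_1$ and $\nu_2$ are asymptotically periodic with a common period $\lambda$. In the latter case, if $\nu_j=e^{-b_js}\nu_j^\circ$ with $(\nu_j^\circ)^\lambda=\nu_j^\circ$ for $j=1,2$, then $\nu_2^\circ$ is a dilation of $\nu_1^\circ$.*

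**Proof.** *Step 1.* We construct a family $\mathfrak F$ of pairs $(F_1,F_2)$ of right-continuous functions $\mathbb R^+\to[0,\infty)$, closed under simultaneous dilation of the argument, such that
$$E_1\Big[\psi(G)\prod_lF_{1,l}(J)^{\kappa_l}\Big]=E_2\Big[\psi(G)\prod_lF_{2,l}(J)^{\kappa_l}\Big] \tag{A.1}$$
for any finitely many pairs, all bounded continuous $\psi$, and all $\kappa_l>0$ with $\kappa=\sum\kappa_l$ small.

Suppose first that $s\rho_1(s)+s\rho_2(s)$ is unbounded. The function $u(\delta)=\sum_j\{\bar\nu_j(\delta)-\bar\nu_j(2\delta)\}$ is continuous and vanishes at infinity, and it is unbounded by (A). Choose $\delta_n\to0$ with $u_n:=u(\delta_n)=\max_{\delta\ge\delta_n}u(\delta)\to\infty$. The functions
$$D_{j,n}(c)=\{\bar\nu_j(\delta_n)-\bar\nu_j(\delta_nc)\}/u_n$$
are nondecreasing and vanish at $1$. They satisfy $D_{j,n}(c)\le1+\log_2^+c$ and $D_{1,n}(2)+D_{2,n}(2)=1$. By Helly's theorem we may assume that they converge, outside a countable set, to right-continuous nondecreasing functions $D_j$ with values in $[-\infty,\infty)$. At least one $D_j$ is nonconstant.

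Given $\lambda_l>0$, apply Lemma A.1 to both models with
$$f_n=u_n^{-1}\sum_l\kappa_l\mathbf 1\{s>\lambda_l\delta_n\},\qquad b_{j,n}=\kappa\bar\nu_j(\delta_n)/u_n .$$
Its hypotheses hold for small $\kappa$, because for large $n$
$$b_{j,n}-\Lambda_{j,n}(c)=\sum_l\kappa_lD_{j,n}(\lambda_lc)+\kappa\bar\nu_j(c)/u_n .$$
Thus
$$e^{b_{j,n}}E_j[\psi(G)W_{f_n}]\to E_j\Big[\psi(G)\exp\sum_l\kappa_lD_j(\lambda_lJ)\Big].$$
The expectation on the left does not depend on $j$. For $\psi=1$ and a single large $\lambda_l$, both limits are finite and positive. Hence $\{\bar\nu_1(\delta_n)-\bar\nu_2(\delta_n)\}/u_n$ has a finite limit $d$. Then (A.1) holds for the family $\mathfrak F$ of dilations of $(e^{D_1},e^{d+D_2})$.

Suppose next that both functions $s\rho_j(s)$ are bounded. For a Borel set $B$ and $\varphi\in C_c^1(\mathbb R^+)$ with $0\le\varphi\le1$, the functions $a_j(c)=\int\varphi(s)\rho_{j,B}^c(s)\,ds$ are bounded and Lipschitz in $\log c$. Let $\mathfrak F$ consist of all pairs
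$$F_j(c)=\exp\{-\lim_na_j(\delta_nc)\},$$
for all $B$, all $\varphi$ and all sequences $\delta_n\to0$ along which both limits exist for every $c$. Then (A.1) follows from Lemma A.1 with $b_n=0$ and $f_n=\sum_l\kappa_l\mathbf 1_{B_l}(x)\varphi_l(s/\delta_{l,n})$.

*Step 2.* Let $\mathfrak F_0\subset\mathfrak F$ be countable, and enlarge it so that it is closed under rational dilations. Put $\Phi_j(c)=(F_j(c))_{F\in\mathfrak F_0}$. Then $(G,\Phi_j(J))$ has the same law in the two models. Indeed, (A.1) and uniqueness of Mellin transforms give this for any finitely many coordinates, on the event that they are all positive. Inclusion–exclusion deals with vanishing coordinates.

In particular, the ranges of $\Phi_1$ and $\Phi_2$ meet. Closure under rational dilations and right-continuity then give a $c_0>0$ with
$$F_2(c)=F_1(c_0c)\qquad\text{for all }c>0\text{ and }F\in\mathfrak F_0. \tag{A.2}$$

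Suppose that no dilation other than the identity fixes all the pairs in $\mathfrak F_0$. The same reasoning shows that $\Phi_1$ is injective, so it has a Borel inverse on its range. Thus $(G,J)$ in model 1 has the law of $(G,c_0J)$ in model 2. Since $(G,J)$ determines $\mu$, the law of the CRM with intensity $\nu_2$ has density $\ell(T)$ with respect to that with intensity $\nu=\nu_1^{c_0}$, where $\ell(t)=h_1(c_0t)/h_2(t)$.

The Mecke formula, applied under both laws, gives
$$\ell(t)\,\nu_2(dx,ds)\,\mathbb P_\nu(T\in dt)=\ell(t+s)\,\nu(dx,ds)\,\mathbb P_\nu(T\in dt).$$
So $\log\ell(t+s)-\log\ell(t)$ is almost everywhere constant in $t$, for almost every small $s$. The values of $s$ with this property are closed under addition, so it holds for all $s>0$. The constant is additive and measurable in $s$, and therefore equals $-\gamma s$ for some $\gamma$. Hence $\ell(t)\propto e^{-\gamma t}$ almost everywhere and $\nu_2=e^{-\gamma s}\nu$. The pairs are equivalent.

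*Step 3.* In the unbounded case this finishes the proof, since a nonconstant monotone function is fixed by no nontrivial dilation.

In the bounded case, the dilations fixing a given pair form a closed group. If the intersection of these groups over $\mathfrak F$ is trivial, then by Lindelöf's theorem so is a countable subintersection, and Step 2 gives equivalence. Otherwise some $\lambda>1$ fixes every pair. By the Arzelà–Ascoli theorem, $a_j(\lambda c)-a_j(c)\to0$ as $c\to0$, for all $B$ and $\varphi$. The functions $\rho^c_{j,B}$, $c>0$, are monotone and bounded by $C/s$, so they are relatively compact in $L^2_{\rm loc}$. The weak convergence just obtained is therefore strong, and both intensities are asymptotically periodic with period $\lambda$.

For the last assertion take $\delta_n=\lambda^{-n}$, so that $\lim_na_j(\delta_nc)=\int\mathbf 1_B\varphi\,d(\nu_j^\circ)^c$. Now apply (A.2) to a countable measure-determining family of pairs $(B,\varphi)$. □

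#### Groups of atoms with a prescribed sum

From now on both functions $s\rho_j(s)$ are bounded. Fix a countable algebra generating the Borel sets of $\mathbb X$. A *block* is a functional
$$K(\nu)=(\mathbf 1_{I_1}\rho_{B_1}*\cdots*\mathbf 1_{I_n}\rho_{B_n})(1),\qquad n\ge2,$$
where the $B_i$ belong to this algebra and the $I_i\subset\mathbb R^+$ are compact intervals with rational endpoints.

Let $S=\{1,2\}\times\mathbb R^+$, and call its two components the *sheets*. We regard a block as the function $K(j,c)=K(\nu_j^c)$ on $S$, and often omit $j$. Convolution evaluated at a point is a continuous multilinear form on $\prod_iL^2(I_i)$, so $K$ is bounded and continuous on $S$. It tends to zero as $c\to\infty$, because $s\rho_j(s)\le2\bar\nu_j(s/2)$.

Enumerate the blocks as $K_1,K_2,\ldots$, multiplied by positive constants so that $\sum_l\sup K_l\le1$. The function $A=\sum_lK_l$ is continuous. It is strictly positive, since each $\rho_j^c$ is positive near zero and $n$ may be large.

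Say that a function on $S$ has *weight* $w$ if it is a uniform limit of linear combinations of products $\prod_iK_{l_i}(\delta_ic)$ with $\delta_i>0$ and $\sum_i\delta_i=w$. Weights add under multiplication, and replacing $c$ by $\delta c$ multiplies the weight by $\delta$.

**Lemma A.3.** *There is $r>0$ such that the finite measures*
$$m_j(dc)=h_j\big((1+r^{-1})c\big)\,\mathbb P(rT_j\in dc)$$
*satisfy $\int F(1,c)\,m_1(dc)=\int F(2,c)\,m_2(dc)$ for every $F$ of weight one.*

**Proof.** Choose finitely many distinct atoms of $G$, and divide their sizes by the mass of all the remaining atoms. Sum a nonnegative function $\chi$ of the resulting points $(x_i,z_i)$ over all ordered choices. By the multivariate Mecke formula ([7], Theorem 4.4), the expectation in model $j$ is
$$\int\mathbb P(T_j\in dc)\int\chi(x,z)\,h_j\Big(c+c\sum_iz_i\Big)\prod_i\nu_j^c(dx_i,dz_i).$$
This does not depend on $j$.

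Given blocks $K_{l_1},\ldots,K_{l_k}$, split the points into $k$ groups of the corresponding sizes. Let $\delta_i$ be the sum of the $z$'s in group $i$. Take $\chi$ to be an arbitrary nonnegative function of $(\delta_1,\ldots,\delta_k)$, multiplied by the indicator that the points $(x,z/\delta_i)$ of each group lie in the sets defining its block. Integrating over group $i$ with $\delta_i$ fixed gives a constant times $\delta_i^{-1}K_{l_i}(j,\delta_ic)$. Hence
$$E\Big[h_j\Big(\big(1+\textstyle\sum_i\delta_i\big)T_j\Big)\prod_iK_{l_i}(j,\delta_iT_j)\Big]$$
is the same for $j=1,2$, for almost every $(\delta_1,\ldots,\delta_k)$.

There are countably many lists of blocks. By Fubini's theorem there is an $r$ for which all these equalities hold almost everywhere on the simplices $\sum\delta_i=r$. By (B), $E[h_j((1+r)T_j)]<\infty$. Both sides are thus continuous on each open simplex, and agree everywhere on it. Rescaling by $r$ gives the claim for products. It extends to linear combinations and uniform limits. □

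**Lemma A.4.** *Let $\nu,\nu'$ satisfy (A). Suppose that for each integer $N\ge1$ there is $\omega_N>0$ with $K(\nu^N)=\omega_NK(\nu'^N)$ for all blocks $K$. Then $\nu=e^{\gamma s}\nu'$ for some $\gamma$.*

**Proof.** Take right-continuous versions of $\rho$ and $\rho'$. Both are positive on some interval $(0,s_0)$ with $s_0<1$. Put $g=\log(\rho/\rho')$ there.

The hypothesis for $N=1$ gives $\prod\rho(s_i)=\omega_1\prod\rho'(s_i)$ almost everywhere on each simplex $\sum s_i=1$. So $\sum g(s_i)=\log\omega_1$ whenever the $s_i\in(0,s_0)$ are continuity points of $\rho$ and $\rho'$ with sum $1$. Complete $(s,t)$ and $(s+t)$ to such configurations by the same further points. This gives $g(s+t)=g(s)+g(t)$ for almost all $s,t$ with $s+t<s_0$, and then for all of them by right-continuity. Hence $g(s)=\gamma s$.

Replace $\nu'$ by $e^{\gamma s}\nu'$, which multiplies every $K(\nu'^N)$ by $e^{\gamma N}$. Now $\rho=\rho'$ on $(0,s_0)$. Blocks with all $B_i=\mathbb X$ and $I_i\subset(0,s_0/N)$ show that $\omega_N=1$. Let the first factor $(B,I)$ of such a block vary freely. Then
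$$\int_I(\rho_B^N-\rho_B'^N)(z)\,\Psi(1-z)\,dz=0,$$
where $\Psi$ is the convolution of the other factors. These can be chosen so that $\Psi$ is continuous and is positive at any prescribed point of $(0,1)$. Hence $\rho_B=\rho_B'$ almost everywhere on $(0,N)$, for all $B$ in the algebra and all $N$. □

#### Moving the scale to infinity

Let $m$ be the measure on $S$ that equals $m_j$ on sheet $j$. It is finite and charges every nonempty open set.

**Lemma A.5.** *Let $R\ge0$ be bounded and continuous on $S$, not identically zero, with $R(j,c)\to0$ as $c\to0$ for $j=1,2$. For every $L>0$ there are an integer $n\ge1$ and a $\delta>0$ with $n\delta\le\frac12$ such that the measure $\pi=R(\delta c)^n\,m$ satisfies $\pi(c>L)>\pi(c\le L)$.*

**Proof.** If this fails for some $L$, it fails for all larger $L$. So suppose that it fails for an $L$ such that $R$ does not vanish identically on $\{c<L\}$. Put
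$$I_n(a)=\frac1{2\log2}\sum_j\int_{a/2}^aR(j,s)^n\frac{ds}s,\qquad I_n^*(a)=\sup_{a'\le a}I_n(a').$$

For $a\le L/(2n)$, integrate the inequality $\pi(c>L)\le\pi(c\le L)$ over $\delta\in[a/(2L),a/L]$ against $d\delta/\delta$. The right side is at most $2\log2\cdot m(S)I_n^*(a)$. The left side is at least
$$2\log2\cdot I_n(2a)\,\min_j\inf_{L\le y\le2L}m_j\big((y,2y)\big),$$
and the last factor is positive. So there is $C\ge1$, independent of $n$ and $a$, such that
$$I_n^*(2a)\le C\,I_n^*(a)\qquad\text{for all }a\le L/(2n).$$

Let $M_i=I^*_{2^i}(L2^{-i})^{2^{-i}}$, so that $M_0>0$. Jensen's inequality and the last display give
$$M_{i+1}\ge I^*_{2^i}(L2^{-i-1})^{2^{-i}}\ge C^{-2^{-i}}M_i .$$
Hence $M_i\ge C^{-2}M_0$ for all $i$. But $M_i\le\sup_{c\le L2^{-i}}R\to0$, a contradiction. □

#### Completion of the proof

By Lemma A.2 we may assume that both intensities are asymptotically periodic with period $\lambda$. For blocks $K,K'$ and $a=1/(2+2\lambda)$, put
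$$R(c)=\{K(ac)K'(\lambda ac)-K(\lambda ac)K'(ac)\}^2 .$$
This function is nonnegative, continuous and of weight one, and it tends to zero as $c\to\infty$. It also tends to zero as $c\to0$, because asymptotic periodicity gives $K(\lambda c)-K(c)\to0$ for every block.

Suppose that all these functions vanish identically. Then the vectors $(K_l(j,\lambda c))_l$ and $(K_l(j,c))_l$ are proportional for every $(j,c)$. By Lemma A.4, $\nu_j^\lambda=e^{\gamma_js}\nu_j$. So $\nu_j^\circ=e^{-\gamma_js/(\lambda-1)}\nu_j$ is invariant under dilation by $\lambda$, and the last assertion of Lemma A.2 proves the theorem.

Otherwise fix one $R\not\equiv0$. Choose $\zeta>0$, $\omega>1$ and $z_j>0$ so that $R(j,\cdot)\ge2\zeta$ on $[z_j,\omega^2z_j]$, for each sheet $j$ on which $R$ is not identically zero. The set $\mathcal K=\{R\ge\zeta\}$ is compact. Define a continuous map $Y=(Y_{l,N})_{l,N\ge1}$ from $S$ to $[0,1]^{\mathbb N\times\mathbb N}$ by
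$$Y_{l,N}(c)=K_l(Nc)/A(Nc).$$
We construct probability measures on the two sheets of $\mathcal K$ under which $Y$ has the same law.

Fix an integer $d\geq1$ and put $D=d^2(d+1)/2$. For large $L$, take $n$, $\delta$ and $\pi$ from Lemma A.5. Since $\pi(c>L)>\pi(S)/2$, there are a sheet $j$ and an integer $i\ge\lfloor\log_\omega L\rfloor$ with
$$\pi\big(\{j\}\times[\omega^i,\omega^{i+1}]\big)\ge\pi(S)/(8i^2). \tag{A.3}$$
The function $R$ is not identically zero on this sheet. As $1-n\delta\ge\frac12$ and $i$ is large, there is an integer $k\geq1$ such that
$$\varepsilon=\frac{1-n\delta}{k+D}\qquad\text{satisfies}\qquad\varepsilon\omega^i\in[z_j,\omega z_j].$$
This $k$ is of order $\omega^i$. Consider the measure
$$\Pi=R(\varepsilon c)^k\prod_{N=1}^dA(N\varepsilon c)^d\;\pi .$$

On the interval in (A.3) we have $\varepsilon c\in[z_j,\omega^2z_j]$. Hence $\Pi(S)\ge c_d(2\zeta)^k\pi(S)/(8i^2)$, with $c_d>0$ independent of $L$. Since $A\le1$, we also have $\Pi\{R(\varepsilon c)<\zeta\}\le\zeta^k\pi(S)$. Therefore
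$$\frac{\Pi\{R(\varepsilon c)<\zeta\}}{\Pi(S)}\le\frac{8i^2}{c_d\,2^k}\to0\qquad\text{as }L\to\infty. \tag{A.4}$$

The density of $\Pi$ with respect to $m$ has weight $n\delta+(k+D)\varepsilon=1$. This remains true after multiplication by any monomial of degree at most $d$ in the variables $Y_{l,N}(\varepsilon c)$ with $N\le d$, because their denominators cancel. By Lemma A.3, $\Pi$ gives the two sheets equal mass, and each such monomial has the same integral over them.

Map $\Pi$ by $c\mapsto\varepsilon c$ and normalize it on each sheet. By (A.4), along a sequence $L\to\infty$ these measures converge weakly to probability measures on the two sheets of $\mathcal K$. The limits agree on all monomials of degree at most $d$ in the $Y_{l,N}$ with $N\le d$. Since $\mathcal K$ does not depend on $d$, we may take a further weak limit as $d\to\infty$. By the Stone–Weierstrass theorem, $Y$ has the same law under the two resulting measures.

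It follows that $Y(1,c_1)=Y(2,c_2)$ for some $c_1,c_2>0$. Lemma A.4, applied to $\nu_2^{c_2}$ and $\nu_1^{c_1}$, shows that these intensities differ by an exponential factor. This proves Theorem 3.2. □

### A.3. Proof of Theorem 3.3

Statement 1 is contained in Lemma A.2.

For statement 2, note that the form (3.1) is preserved by dilations and exponential factors. By Theorem 3.2, after rescaling and possibly exchanging the pairs, $\nu_2=e^{-\gamma s}\nu_1$ with $\gamma\ge0$. Replace the second pair by the equivalent pair with intensity $\nu_1$ and tilt proportional to $e^{-\gamma t}h_2(t)$. This pair is admissible, because $\mathbb P(J\le t)=e^{-\bar\nu(t)}$ and $\bar\nu_1-\bar\nu_2$ is bounded.

We may thus assume $\nu_1=\nu_2$, and must prove $h_1=h_2$ almost everywhere. The function $s\rho(s)$ is bounded, so Lemma A.3 applies. The blocks no longer depend on the sheet, and both $m_j$ have an exponential moment.

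Take a block with $n=2$, $B_1=B_2=\mathbb X$, $I_1=I\subset(0,1)$ and $I_2=1-I$. By (3.1),
$$K(c)=C_Ie^{-bc}\{1+aM_Ic^\beta+o(c^\beta)\},\qquad c\to0 .$$
Here $C_I>0$, and $M_I$ is the average of $z^\beta+(1-z)^\beta$ over $I$ with respect to $dz/\{z(1-z)\}$. Since $\beta\ne1$, there are two such blocks $K,K'$ with different averages. Then
$$Q(c)=K(c/3)K'(2c/3)-K(2c/3)K'(c/3)$$
has weight one, and $Q(c)\sim a'c^\beta$ as $c\to0$, with $a'\neq0$. As $Q$ is bounded, $|Q(c)|\le Cc^\beta$ for all $c$.

Apply Lemma A.3 to $Q(\delta c)^nA((1-n\delta)c)$, divide by $\delta^{\beta n}$, and let $\delta\to0$. Dominated convergence gives
$$\int c^{\beta n}A(c)\,m_1(dc)=\int c^{\beta n}A(c)\,m_2(dc)=:y_n,\qquad n=0,1,\ldots.$$

The exponential moment gives $y_n\le C^{n+1}\Gamma(\beta n+1)$. Since $\beta\le2$, it follows that $\sum_{n\geq1}y_n^{-1/(2n)}=\infty$. By Carleman's criterion (see Akhiezer [1]), at most one measure on $[0,\infty)$ has these moments. So the images of $Am_1$ and $Am_2$ under $c\mapsto c^\beta$ coincide. As $A>0$, we get $m_1=m_2$, and hence $h_1=h_2$ almost everywhere. □

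### A.4. Proof of Proposition 3.1

The function $a\beta s^{\beta-1}/(1+as^\beta)$ is at most $a\beta^\beta\le1$ for $s\le\beta$, and at most $\beta/s\le1$ for $s\ge\beta$. So $e^{-s}(1+as^\beta)$ is nonincreasing, and (A) holds. The tilt $h$ is positive and bounded, and $T$ has an exponential moment, so (B) holds. The identity $\nu=e^{-\gamma s}\nu^c$ forces $c=1$ and $\gamma=0$. Since $h$ is not constant, the pairs are not equivalent.

With respect to the gamma process with intensity $\eta(dx)\theta s^{-1}e^{-s}ds$, the CRM with intensity $\nu$ has density proportional to
$$\prod_i(1+as_i^\beta)=\sum_{n\ge0}a^nT^{\beta n}e_n(G).$$
Here $e_n(G)$ is the $n$th elementary symmetric function of the $\beta$th powers of the atom sizes of $G$. Under the gamma process, $T$ is independent of $G$ and has the $\mathrm{Gamma}(\theta,1)$ law. By Tonelli's theorem, the density of $\mathcal N(\nu,h)$ with respect to the Dirichlet process is proportional to
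$$\sum_{n\ge0}a^ne_n(G)\int_0^\infty h(t)\,t^{\beta n+\theta-1}e^{-t}\,dt. \tag{A.5}$$

Put $\phi=\pi/\beta$, which lies in $(0,\pi/2)$ because $\beta>2$. Then
$$e^{-i\phi\theta}\int_0^\infty t^{\beta n+\theta-1}e^{-2t(1-i\tan\phi)}\,dt=(-1)^n\,\Gamma(\beta n+\theta)\Big(\frac{\cos\phi}2\Big)^{\beta n+\theta}.$$
The right side is real, so the sine term of $h$ contributes nothing to any integral in (A.5). Hence $\mathcal N(\nu,h)=\mathcal N(\nu,1)$. □

## References

[1] Akhiezer, N.I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Edinburgh: Oliver & Boyd.

[2] Catalano, M. and Lavenant, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

[3] Cerquetti, A. (2007). On a Gibbs characterization of normalized generalized Gamma processes. arXiv:0707.3408.

[4] James, L.F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.

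[5] James, L.F., Lijoi, A. and Prünster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. *Scand. J. Statist.* **33** 105–120.

[6] Kingman, J.F.C. (1975). Random discrete distributions. *J. Roy. Statist. Soc. Ser. B* **37** 1–22.

[7] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge: Cambridge Univ. Press.

[8] Lau, J.W. (2013). A conjugate class of random probability measures based on tilting and with its posterior analysis. *Bernoulli* **19** 2590–2626.

[9] Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92** 21–39.

[10] Pitman, J. (2003). Poisson–Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed* 1–34. IMS.

[11] Pitman, J. and Yor, M. (1992). Arcsine laws and interval partitions derived from a stable subordinator. *Proc. London Math. Soc. (3)* **65** 326–356.

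[12] Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31** 560–585.

[13] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge: Cambridge Univ. Press.

[14] Stieltjes, T.-J. (1894). Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* **8** J1–J122.
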